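# Polynomial-Time Listing of All Sparse Representations in the Legendre Pair of Bases below Density One Half

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kaplan, Pohl and Boche studied the $m\times 2m$ sensing matrix, $m$ prime, which joins the Fourier basis to its modulation by the Legendre symbol. They considered supports concentrated in one of the two halves. This paper asks how full each half may be while the solutions remain few and computable. For fixed $\varepsilon>0$, every measurement vector has only polynomially many representations with at most $(\frac12-\varepsilon)m$ non-zeros in each half, and a deterministic polynomial-time algorithm lists them. The constant $\frac12$ cannot be raised for either half. The spark is exactly $(m+7)/2$, the smallest value for any balanced sign modulation. For complex amplitudes the algorithm needs polynomially many bits of precision, and no restricted isometry constant bounded away from one is claimed. For integer amplitudes below $m/2$, listing tolerates noise of any fixed Euclidean norm. The proofs reduce the problem to list decoding of Reed–Solomon codes over $\mathbb F_m$.

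**Index Terms**—deterministic compressive sampling, structured sparsity, Legendre symbol, list decoding

## I. INTRODUCTION

*Compressive sampling* seeks the sparse solutions of an underdetermined system $y=\Phi x$ [2]. Guarantees for deterministic matrices usually rest on coherence or on the *restricted isometry property* (RIP). The square-root barrier for explicit RIP matrices was first passed in [3], and sparsity $m^{2/3-o(1)}$ was reached in [4].

Kaplan, Pohl and Boche [1] considered $\Phi=[D_\phi F\mid F]$. Here $m$ is prime, $F$ is the unitary DFT matrix, and $D_\phi$ is diagonal with the Legendre symbol as its entries and $\phi(0)=-1$. Their RIP theorem concerns signals with $a$ and $b$ non-zeros in the two halves, where $a$ is much smaller than $b$ and $ab<m$. They also observed that $\delta_s\le1$ for all $s\le m$, and took this as a sign that the matrix might do more. This suggests a question: *for which $(a,b)$ can all solutions of $\Phi x=y$ with this pattern be found efficiently?*

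This paper determines the threshold. Let $a=\lfloor\alpha m\rfloor$ and $b=\lfloor\beta m\rfloor$ with fixed $\alpha,\beta\in(0,1)$, and let $m$ be large.

- If $\max(\alpha,\beta)<\frac14$, there is at most one solution. If $\max(\alpha,\beta)>\frac14$, uniqueness fails for some $y$.
- If $\max(\alpha,\beta)<\frac12$, there are $m^{O(1)}$ solutions, and they can be listed in polynomial time from data with polynomially many bits of precision. The exponents depend on $\alpha$ and $\beta$.
- If $\max(\alpha,\beta)>\frac12$, there can be infinitely many solutions.

Listing therefore works at a total sparsity close to $m$, which is almost twice the spark. With a character of order $d$ in place of the Legendre symbol, the heavier half may have any fixed density below $1-1/d$, provided the lighter half has fixed density below $1/d$. In prime dimension the method also lists all representations by at most $(1-\varepsilon)m$ spikes and sinusoids.

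For comparison, coherence arguments for two bases need $ab=O(m)$ [5]. The closest listing algorithm we know, by Dragotti and Lu [6], treats spikes and sinusoids for $ab<m/2$. In prime dimension, Tao's uncertainty principle [7] gives uniqueness from Fourier samples up to half their number [8]. It also bounds the spark of $\Phi$ below by $(m+3)/2$. It does not bound the number of solutions once uniqueness fails.

We borrow several ideas. Reduction modulo $1-e^{2\pi i/m}$ comes from proofs of Chebotarev's theorem [7], [9]. Decoders were lifted from residue fields in [10]. Our search tree is counted like the one for interleaved codes in [11], and our rounding follows Frank and Tardos [12]. Treating the Legendre symbol as a polynomial is classical; see [13], [14] for recent uses. The constant $\frac12$ relies on the list decoding of Reed–Solomon codes up to capacity [15], [16].

## II. PRELIMINARIES AND RELEVANT RESULTS

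Throughout, $m\ge5$ is prime, $\omega=e^{2\pi i/m}$, $W=(\omega^{\xi a})_{\xi,a}$ and $F=W/\sqrt m$. We identify $\mathbb F_m$ with $\{0,\dots,m-1\}$ and put $0^0=1$. For $t=(t_1,\dots,t_L)$, let $\Sigma_t$ be the set of $x=(x_1,\dots,x_L)\in(\mathbb C^m)^L$ with $\|x_l\|_0\le t_l$ for all $l$. The *spark* of a matrix is the least number of linearly dependent columns. Subscripts select submatrices.

*Residue maps:* Put $N=m(m-1)$, $\zeta=e^{2\pi i/N}$, $\tau=\zeta^m$ and $K=\mathbb Q(\zeta)$. Each primitive root $g$ modulo $m$ gives a ring homomorphism $\mathbb Z[\zeta]\to\mathbb F_m$ with $\omega\mapsto1$ and $\tau\mapsto g$. The kernels of these maps are the primes above $m$. The element $\pi=\omega-1$ has valuation one at each of them and is a unit at all other primes [17].

Once $g$ is chosen, we write $\nu$ for the valuation, $\mathcal O\subset K$ for its valuation ring, and a bar for the residue map $\mathcal O\to\mathbb F_m$. The valuation of a vector is the minimum over its entries.

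Since $[K:\mathbb Q]<m^2$, linear algebra over $K$ takes polynomial time. So does the computation of valuations and residues. Indeed, let $\beta=\prod(\tau-g')$, taken over the primitive roots $g'\neq g$, so that $\bar\beta\ne0$. If $\alpha\in\mathbb Z[\zeta]$ is non-zero and $\bar\alpha=0$, then $\alpha\beta/\pi\in\mathbb Z[\zeta]$ has valuation $\nu(\alpha)-1$. This step can be repeated at most $\log_m|\mathrm{Norm}(\alpha)|$ times.

*Reed–Solomon codes:* Let $\mathrm{RS}_k\subset\mathbb F_m^m$ consist of the value tables of polynomials of degree less than $k$. Its non-zero words have weight greater than $m-k$, and its dual is $\mathrm{RS}_{m-k}$. We use the full-length case of a theorem of Jeronimo, which extends [15].

**Theorem 1 (Thm. 1.1 in [16]):** *Fix $\gamma\in(0,1)$ and $\ell\ge1$. Let $m$ be a sufficiently large prime, let $1\le k\le(1-\gamma)m$, and let $S_a\subset\mathbb F_m$ with $|S_a|\le\ell$ for $a\in\mathbb F_m$. There are at most $m^{O(1)}$ polynomials $f$ of degree less than $k$ with $f(a)\in S_a$ for at least $k+\lceil\gamma m\rceil$ values of $a$. They can be found deterministically in time $m^{O(1)}$. The exponents depend only on $\gamma$ and $\ell$.*

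*Simultaneous approximation:* We also need the following consequence of lattice reduction.

**Theorem 2 (Prop. 1.39 in [18]):** *Given $u\in\mathbb Q^n$ and a rational $\theta\in(0,1)$, one can find in polynomial time $q\in\mathbb Z$ and $v\in\mathbb Z^n$ with $\|qu-v\|_\infty\le\theta$ and $1\le q\le2^{n(n+1)/4}\theta^{-n}$.*

## III. THE SENSING MATRICES AND THEIR REDUCTIONS

We consider

$$\Phi=[D_{\phi_1}F\mid\cdots\mid D_{\phi_L}F],\tag{1}$$

where every $\phi_l(\xi)$ is zero or a power of $\zeta$. We also consider $\Phi=[F\mid I]$. In both cases let $\Psi$ be the matrix obtained by replacing $F$ with $W$. Its entries are zero or powers of $\zeta$. Passing from $\Phi$ to $\Psi$ only rescales blocks of $x$ by $\sqrt m$.

**Definition 1:** A tuple $r=(r_1,\dots,r_L)$ of positive integers is *normal* for (1) if, for some residue map, the functions $\xi\mapsto\bar\phi_l(\xi)\xi^j$ with $1\le l\le L$ and $0\le j<r_l$ are linearly independent over $\mathbb F_m$. For $[F\mid I]$, we call $r$ normal if $r_1+r_2=m$.

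In either case $\sum r_l\le m$. Normality turns the matrix into a system of Reed–Solomon parity checks.

**Proposition 1:** *Let $r$ be normal. One can compute in polynomial time a matrix $G$ over $K$ and non-zero $c_1,\dots,c_L\in K$ such that*

$$H=G\Psi\,\mathrm{diag}(c_1I,\dots,c_LI)$$

*has entries in $\mathcal O$ and $\bar H$ is block upper triangular. Its $l$-th diagonal block has size $r_l\times m$ and kernel $\mathrm{RS}_{m-r_l}$.*

*Proof:* Put $\lambda_\xi=(\omega^\xi-1)/\pi$. Then $\lambda_\xi\in\mathcal O$ and $\bar\lambda_\xi=\xi$, and

$$\omega^{\xi a}=(1+\pi\lambda_\xi)^a=\sum_{j=0}^{m-1}\lambda_\xi^{\,j}\,\pi^j\binom aj.\tag{2}$$

Modulo $m$, the functions $a\mapsto\binom aj$ with $j<k$ span $\mathrm{RS}_k$. The matrix with these rows therefore has kernel $\mathrm{RS}_{m-k}$.

Consider (1), and find a suitable residue map by trying all $g$. Let $p_{l,j}=(\phi_l(\xi)\lambda_\xi^j)_\xi$, and let $P$ have the columns $p_{l,j}$ with $j<r_l$. By normality, some maximal minor of $P$ is a unit of $\mathcal O$. Hence $P$ has a left inverse $P^-$ over $\mathcal O$.

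Set $c_l=\pi^{-r_l}$. By (2), $P^-$ maps $c_l$ times column $a$ of block $l$ to

$$\sum_{j<r_l}\pi^{j-r_l}\binom aj e_{(l,j)}+(\text{a vector over }\mathcal O).$$

Obtain $G$ from $P^-$ by multiplying each row $(l',j)$ by $\pi^{r_{l'}-j}$. These factors lie in $\pi\mathcal O$, so the second term disappears on reduction. Thus $\bar H$ is block diagonal with blocks $\big(\binom aj\big)_{j<r_l}$.

For $\Psi=[W\mid I]$, let $\Lambda=(\lambda_\xi^j)_{\xi,j}$, which is invertible over $\mathcal O$. Take $G=\mathrm{diag}(\pi^{-\min(j,r_1-1)})\Lambda^{-1}$, $c_1=1$ and $c_2=\pi^{r_1-1}$. By (2), row $j$ of $H$ is

$$\Big(\tbinom aj\ \Big|\ \pi^{r_1-1-j}(\Lambda^{-1})_{j,\cdot}\Big)\ \text{ if }j<r_1,\qquad \Big(\pi^{j-r_1+1}\tbinom aj\ \Big|\ (\Lambda^{-1})_{j,\cdot}\Big)\ \text{ if }j\ge r_1 .$$

So $\bar H$ is block upper triangular. Its lower right block computes the coefficients of degree at least $r_1$ of the interpolating polynomial. The kernel of that block is $\mathrm{RS}_{r_1}=\mathrm{RS}_{m-r_2}$. ∎

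Looking at the last non-zero block of a kernel vector gives

$$\bar He=0,\ e\ne0\quad\Longrightarrow\quad\|e_l\|_0>r_l\ \text{ for some } l.\tag{3}$$

A linear dependence among columns of $\Psi$ can be taken over $K$, rescaled and reduced. Consequently

$$\ker\Phi\cap\Sigma_r=\{0\}.\tag{4}$$

We now turn to $\Phi=[D_\phi F\mid F]$ with unimodular $\phi$. Its kernel consists of the vectors $(x,-Ux)$, where $U=F^*D_\phi F$ is unitary. A *balanced sign sequence* is a $\phi\in\{\pm1\}^m$ with sum $\pm1$.

For a multiplicative character $\psi$ of order $d\ge2$, put $h=(m-1)/d$. Let $\Phi_\psi$ be the matrix with $\phi(0)=-1$ and $\phi(\xi)=\psi(\xi)$ otherwise. For the Legendre symbol $\chi$ this is the matrix of [1]. If $\mathfrak g$ is the Gauss sum of $\psi$, then $|\mathfrak g|=\sqrt m$ and

$$U_{l,a}=\tfrac1m\big(-1+\mathfrak g\,\psi^{-1}(a-l)\big),\qquad\text{where }\psi^{-1}(0)=0.\tag{5}$$

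**Proposition 2:** *For a balanced sign sequence and $h=(m-1)/2$, the pairs $(h,h+1)$ and $(h+1,h)$ are normal. For $\Phi_\psi$, the pairs $(jh,m-jh)$ and $(jh+1,m-jh-1)$ are normal whenever $1\le j<d$ and $\gcd(j,d)=1$.*

*Proof:* Suppose that $\bar\phi Q_1+Q_2$ vanishes on $\mathbb F_m$, where $\deg Q_l<r_l$. We must show that $Q_1=Q_2=0$.

For a balanced sign sequence, one of $Q_2\pm Q_1$ has $h+1$ zeros and the other has $h$ zeros. The first has degree at most $h$, so it is zero. Then both $Q_l$ have degree less than $h$. The second combination equals $2Q_2$ and is therefore zero too.

For $\Phi_\psi$, replacing $g$ by $g^v$ raises $\bar\psi$ to the power $v$. Units modulo $m-1$ map onto units modulo $d$, so we can arrange $\bar\psi(\xi)=\xi^{-jh}$. Then $Q_1+X^{jh}Q_2$ vanishes on $\mathbb F_m^*$, and $Q_1(0)=Q_2(0)$.

For the first pair this polynomial has degree at most $m-1$, so it equals $c(X^{m-1}-1)$. This forces $Q_1=-c$ and $Q_2=cX^{m-1-jh}$. For the second pair it has degree at most $m-2$, so it is zero. This forces $Q_1=cX^{jh}$ and $Q_2=-c$. In both cases $Q_1(0)=Q_2(0)$ gives $c=0$. ∎

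These bounds are exact for the Legendre symbol, which makes it a worst balanced sign sequence.

**Theorem 3:** *For every balanced sign sequence, $[D_\phi F\mid F]$ has spark at least $(m+7)/2$. Its kernel meets $\Sigma_{(a,b)}$ only in zero if*

$$a+b\le m\quad\text{and}\quad\max(a,b)\le(m+1)/2.\tag{6}$$

*For $\Phi_\chi$ and $a,b\ge2$, condition (6) is also necessary, and the spark equals $(m+7)/2$. More generally, $\Phi_\psi$ has spark $m-h+3$ if $d$ is prime.*

*Proof:* Sufficiency of (6) follows from (4) and Proposition 2.

By (5), entry $l$ of $U(e_0-e_1)$ vanishes exactly when $l\notin\{0,1\}$ and $\psi(1-1/l)=1$. This happens $h-1$ times. The same holds for $U^*$, which belongs to $\psi^{-1}$. So for every $d$,

$$\ker\Phi_\psi\ \text{ contains vectors with support sizes }(2,\,m-h+1)\text{ and }(m-h+1,\,2).\tag{7}$$

Since any $m+1$ columns are dependent, this proves necessity of (6). It also gives the upper bounds on the spark.

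For the lower bounds, let $d$ be prime, with $d=2$ in the case of a sign sequence. Then $h\ge2$. Let a non-zero kernel vector have support sizes $(a,b)$. Every entry of $mU$ has residue $\sum_\xi\bar\phi(\xi)\neq0$, so $U$ has no zero entry. Hence $a+b=m+1$ if $a=1$ or $b=1$. Otherwise (4) and Proposition 2 leave three cases, with $1\le j<d$:

- If $(j-1)h+2\le a\le jh$, then $b\ge m-jh+1$.
- If $a=jh+1$, then $b\ge m-jh$.
- If $a\ge m-h+1$, then we use $b\ge2$.

In every case $a+b\ge m-h+3$. ∎

*Remark:* The constant $\delta_s$ is the maximum of $\|U_{B,A}\|$ over $|A|+|B|\le s$. For $\Phi_\chi$, the bound $\delta_s\le1$ of [1] is therefore strict exactly when $s\le(m+5)/2$. Applying (6) to $(2a,2b)$ gives the uniqueness threshold $\frac14$ stated in Section I.

## IV. A LISTING RESULT FOR STRUCTURED SPARSITY

Equation (4) gives uniqueness up to $r/2$. Our main result controls the solutions almost up to $r$.

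**Theorem 4:** *Fix $L\ge1$ and $\varepsilon\in(0,1)$. Let $\Phi$ be as in Section III, let $r$ be normal, and let $t_l$ be integers with $0\le t_l\le r_l-\varepsilon m$. There are $c=c(L,\varepsilon)$ and $C_m=2^{O(m^6\log m)}$ with the following properties.*

*(a) For every $y\in\mathbb C^m$, the equation $\Phi x=y$ has at most $m^c$ solutions in $\Sigma_t$.*

*(b) Given $y\in\mathbb Q(i)^m$ and a rational $\eta>0$, a deterministic algorithm returns at most $m^c$ vectors $x'\in\Sigma_t$, each with $\|\Phi x'-y\|_2\le C_m\eta$. It runs in time polynomial in $m$ and the input length. For every $x\in\Sigma_t$ with $\|\Phi x-y\|_2\le\eta$, one of these vectors satisfies*

$$\operatorname{supp}x'\subset\operatorname{supp}x,\qquad\|x'-x\|_2\le C_m\eta .$$

**Corollary 5:** *Fix $\varepsilon\in(0,1)$ and let $m\ge3/\varepsilon$ be prime. Conclusions (a) and (b) hold for each of the following.*

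1. *The matrix $\Phi_\psi$, with at most $(\frac1d-\varepsilon)m$ non-zeros in one half and at most $(1-\frac1d-\varepsilon)m$ in the other. For $\Phi_\chi$ this allows $(\frac12-\varepsilon)m$ in each half.*
2. *Any set $\Omega$ of rows of $F$, with at most $|\Omega|-\varepsilon m$ non-zeros.*
3. *The matrix $[F\mid I]$, with at most $(1-\varepsilon)m$ non-zeros in total.*

*For $\Phi_\psi$, conclusion (a) fails as soon as one half may have two non-zeros and the other $m-h+1$.*

*Remark:* An exponential $C_m$ is unavoidable in this generality. Take $\Omega=\{\xi:|\xi|\le m/6\}$ and let $x$ hold the coefficients of $(1-X)^{\lfloor m/4\rfloor}$. Then $\|x\|_2=2^{\Theta(m)}$, while the whole segment from $0$ to $x$ fits $y=0$ with $\eta=1$.

The proof rests on two lemmas. The first handles exact data.

**Lemma 6:** *Under the assumptions of Theorem 4, let $y\in K^m$. Then $\Psi x=y$ has $m^{O(1)}$ solutions in $\Sigma_t$, and they can be computed in polynomial time.*

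*Proof:* By (4), each solution lies in $K^{Lm}$. After rescaling the blocks, it solves $Hx=z$ with $z=Gy$. We list the solutions of this system in $\Sigma_t$ and then keep those that solve the original one. Call an index set *admissible* if it has at most $t_l$ elements in block $l$ for every $l$.

*The residue problem.* For a vector $\sigma$ over $\mathbb F_m$, let $\mathcal L(\sigma)$ be the set of all $e$ with admissible support and $\bar He=\sigma$. We compute it block by block, starting with the last.

Once the later blocks are fixed, $e_l$ lies in a known coset of $\mathrm{RS}_k$ with $k=m-r_l\le(1-\varepsilon)m$. Finding $e_l$ amounts to finding a codeword that agrees with a coset representative in at least $m-t_l\ge k+\varepsilon m$ places. Theorem 1 applies with $\ell=1$; the case $k=0$ is trivial, and bounded $m$ is handled by exhaustion. So $\mathcal L(\sigma)$ is computable in polynomial time and has size at most some $J=m^{O(1)}$.

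*The search tree.* The nodes carry admissible sets $E$, and the root carries $\emptyset$. By (3), $\bar H_E$ has independent columns. Choose a set $T$ of $|E|$ rows such that $\bar H_{T,E}$ is invertible. Let $u$ be the vector supported in $E$ with $(Hu)_T=z_T$, and put $\rho=z-Hu$.

If $\rho=0$, record $u$ and make the node a leaf. Otherwise let $\sigma$ be the residue of $\pi^{-\nu(\rho)}\rho$. For each $e\in\mathcal L(\sigma)$ such that $E\cup\operatorname{supp}e$ is admissible, create a child carrying this set.

Every child is strictly larger than $E$. Indeed, if $\operatorname{supp}e\subset E$, then $\sigma_T=0$ forces $e=0$, whereas $\sigma\neq0$.

*Every solution is recorded.* Let $x$ be a solution with support $S$, and consider a node with $E\subset S$. The vector $v=x-u$ is supported in $S$ and satisfies $Hv=\rho$. If $\rho=0$, then $v=0$, because $H_S$ has independent columns by (3).

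Otherwise let $e$ be the residue of $\pi^{-\nu(v)}v$. It is non-zero and supported in $S$, so $\bar He\ne0$ by (3). This shows that $\nu(\rho)=\nu(v)$ and $\bar He=\sigma$. Thus some child is again contained in $S$. Following such children from the root leads to a leaf that records $x$.

*The tree is small.* Call an edge *short* if it adds at most $\varepsilon m/2$ indices, and *long* otherwise. Suppose that $e$ and $e'$ give short edges from the same node. Then $e-e'\in\ker\bar H$ has at most $t_l+\varepsilon m\le r_l$ non-zeros in block $l$ for every $l$. Hence $e=e'$ by (3), so each node has at most one short outgoing edge.

Admissible sets have at most $m$ elements. A path from the root therefore has at most $m$ edges, and at most $2/\varepsilon$ of them are long. It is determined by its length, the positions of its long edges, and the choices made there. So there are at most $(m+1)(1+mJ)^{2/\varepsilon}$ nodes. The data at each node are computed directly from $H$, $z$ and $E$, so bit lengths do not accumulate. ∎

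The second lemma produces exact data which serve all unknown supports at once.

**Lemma 7:** *Given $y\in\mathbb Q(i)^m$ and a rational $\eta>0$, one can compute in polynomial time a vector $y'\in K^m$ with $\|y'-y\|_2\le2^{O(m^6\log m)}\eta$ and the following property. For every $S$ such that $y$ is within distance $\eta$ of the column span of $\Psi_S$, the vector $y'$ lies in that span.*

*Proof:* Define $\iota:\mathbb C\to\mathbb R^N$ and $\mathrm{ev}:\mathbb R^N\to\mathbb C$ by

$$\iota(z)_j=\tfrac2N\operatorname{Re}(z\zeta^{-j}),\qquad\mathrm{ev}(u)=\sum_{j=0}^{N-1}u_j\zeta^j,$$

and apply both maps entrywise to vectors. Then $\mathrm{ev}\circ\iota$ is the identity. Under both maps, multiplication by $\zeta$ corresponds to the cyclic shift.

Replace each entry $\zeta^j$ of $\Psi$ by the $j$-th power of the shift matrix, and each zero by a zero block. This gives a $0/1$ matrix $\tilde\Psi$ with $n=mN$ rows, which satisfies $\iota(\Psi x)=\tilde\Psi\iota(x)$ and $\mathrm{ev}(\tilde\Psi u)=\Psi\,\mathrm{ev}(u)$.

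Let $V_S\subset\mathbb R^n$ be spanned by the columns of $\tilde\Psi$ that come from $S$. By Cramer's rule, $V_S^\perp$ is spanned by integer vectors $f$ with $\|f\|_1\le R:=(n+1)!$. Compute $u\in\mathbb Q^n$ with $\|u-\iota(y)\|_\infty\le\eta/2$. For each $S$ as in the statement, $\iota(y)$ is within $\ell_\infty$-distance $2\eta/N\le\eta/2$ of $V_S$. Hence $|\langle f,u\rangle|\le R\eta$ for all the corresponding $f$.

Put $Q=2^{n^2}(4R)^n$ and start with $\rho=u$. While $\|\rho\|_\infty>4RQ\eta$, let $\kappa$ be the power of two with $\kappa\le\|\rho\|_\infty<2\kappa$. Use Theorem 2 to find $1\le q\le Q$ and $v\in\mathbb Z^n$ with $\|q\rho/\kappa-v\|_\infty\le1/(4R)$. Then replace $\rho$ by $\rho-\kappa v/q$.

If $|\langle f,\rho\rangle|\le R\eta$ before such a step, then

$$|\langle f,v\rangle|\le\tfrac14+QR\eta/\kappa<\tfrac34 .$$

The left side is an integer, so it is zero and the step leaves $\langle f,\rho\rangle$ unchanged. Each step divides $\|\rho\|_\infty$ by at least four and adds polynomially many bits. The loop therefore ends in polynomial time.

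At the end, $u-\rho$ is rational and lies in every relevant $V_S$. It is within $\ell_\infty$-distance $5RQ\eta$ of $\iota(y)$. Since $n<m^3$, the vector $y'=\mathrm{ev}(u-\rho)$ has the stated properties. ∎

*Proof (Theorem 4):* We may work with $\Psi$, since the rescaling only changes $C_m$ by a factor $\sqrt m$. Compute $y'$ by Lemma 7. Return all solutions of $\Psi x'=y'$ in $\Sigma_t$, using Lemma 6.

Let $x\in\Sigma_t$ have support $S$ and satisfy $\|\Psi x-y\|_2\le\eta$. Then $y'=\Psi x'$ for some $x'$ supported in $S$, and this $x'$ is in the list.

By (4), $\Psi_S$ has a non-zero maximal minor. This minor is an algebraic integer with fewer than $N$ conjugates, all of modulus at most $m!$. Its modulus is therefore at least $(m!)^{-N}$. Cramer's rule gives

$$\|x'-x\|_\infty\le(m!)^{N+1}\|y'-\Psi x\|_\infty,$$

which proves (b).

For (a), take finitely many distinct solutions and apply (b) to a rational vector within distance $\eta$ of $y$. When $\eta$ is small enough, they are approximated by distinct members of the list. ∎

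*Proof (Corollary 5):* Apply Theorem 4 with $\varepsilon/3$. In case 1, use the normal pairs $(h,m-h)$ and $(m-h,h)$, which arise from $j=1$ and $j=d-1$ in Proposition 2. In case 2, take $L=1$, let $\phi_1$ be the indicator of $\Omega$, and put $r_1=|\Omega|$. In case 3, run through the possible values of $t_1$, with $r_1=t_1+\lceil\varepsilon m/3\rceil$. The last assertion follows from (7) with $y=0$. ∎

## V. APPLICATION: TIME-DIVISION MULTIPLE-ACCESS

In the multiple-access example of [1], a user sends $Us$, where $U$ belongs to the Legendre symbol. The preceding user interferes in some of the samples. With background noise, the receiver sees

$$y=Us+v+w,\tag{8}$$

where $v$ is sparse but otherwise arbitrary. Digital messages take values in a constellation, and this removes the need for high precision. Let $\mathcal Q$ be the set of Gaussian integers whose real and imaginary parts have modulus less than $m/2$.

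**Theorem 8:** *Let $s\in\mathcal Q^m$ and $y\in\mathbb Q(i)^m$ satisfy (8).*

*(a) Fix $\varepsilon\in(0,\frac12)$ and $C>0$. If $\|s\|_0,\|v\|_0\le(\frac12-\varepsilon)m$ and $\|w\|_2\le C$, then a list containing $s$ can be computed from $y$ in deterministic polynomial time.*

*(b) If $\|s\|_0\le\frac{m-1}4$ and $\|v\|_0+64m\|w\|_2^2\le\frac{m-1}4$, then $s$ can be recovered with $m(\log m)^{O(1)}$ arithmetic operations.*

*Proof:* Let $h=(m-1)/2$ and $(Ms)_l=\sum_as_a\chi(a-l)$. By (5),

$$z:=(m/\mathfrak g)\,y=Ms-\theta\mathbf 1+v'+w',$$

where $\theta$ is a scalar, $\|v'\|_0=\|v\|_0$ and $\|w'\|_2=\sqrt m\|w\|_2$. Since $M$ is real, we treat real and imaginary parts separately and assume that all these quantities are real.

By Euler's criterion, for any integer $c$ the vector $Ms+c\mathbf 1$ reduces modulo $m$ to the value table of

$$f(X)=\sum_a\bar s_a(a-X)^h+\bar c .$$

For $0\le j<h$, the coefficient of $X^{h-j}$ in $f$ is $\pm\binom hj\sum_a\bar s_aa^j$, and $\binom hj\not\equiv0\pmod m$. Thus $f$ determines the coset $\bar s+\mathrm{RS}_{h+1}$. Moreover, $\bar s$ determines $s$.

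(a) We may assume that $m$ is large. Let $c$ be an integer nearest to $-\theta$. At most $\varepsilon m/2$ entries of $w'$ exceed $R=C\sqrt{2/\varepsilon}$ in modulus. Let $S_l$ consist of the residues of the integers within $R+\frac12$ of $z_l$, so that $|S_l|\le2R+2$.

Then $f(l)\in S_l$ for at least $(\frac12+\frac\varepsilon2)m$ indices $l$. Theorem 1, with $k=h+1$ and $\gamma=\varepsilon/4$, gives a list containing $f$. For each candidate, a second application lists the words of weight at most $(\frac12-\varepsilon)m$ in the corresponding coset.

(b) Call $l$ *good* if $v'_l=0$ and $|w'_l|<\frac18$. All but at most $h/2$ indices are good. Choose $\vartheta\in\{0,\frac14,\frac12,\frac34\}$ such that more than half of the numbers $z_l+\vartheta$ are at distance less than $\frac14$ from $\mathbb Z$. The value nearest to $\theta$ modulo one has this property, so a choice exists.

For any such choice, one of those indices is good. Hence $|\vartheta-\theta-c|<\frac38$ for some integer $c$, and rounding $z_l+\vartheta$ gives $(Ms)_l+c$ at every good index. The code $\mathrm{RS}_{h+1}$ corrects $\lfloor h/2\rfloor$ errors. One decoding therefore finds $f$, and a second finds $\bar s$. Both, and the polynomial evaluation between them, take $m(\log m)^{O(1)}$ field operations [19]. ∎

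For example, (b) allows $\|v\|_0\le(m-1)/8$ together with $\|w\|_2\le1/26$. This noise level has the best possible order: two messages can differ by a unit vector, so no decoder is always exact at $\|w\|_2=\frac12$. The list in (a) cannot have bounded size when $C\ge1$, because $y=0$ fits every message with $\|s\|_2\le C$.

## VI. CONCLUSION & OUTLOOK

For the matrix of [1], uniqueness ends at density $\frac14$ in either half, and polynomial-time listing ends at density $\frac12$. Characters of higher order trade room in one half for room in the other. These results are algebraic, and they leave the character sum problem raised in [1] open. We also do not know how far $C_m$ can be reduced for $\Phi_\chi$.

The threshold $\frac12$ is caused by the vector $e_0-e_1$. It is natural to ask whether only very sparse vectors behave in this way.

**Problem 1:** Let $U$ belong to the Legendre symbol, and suppose that $\|x\|_0\to\infty$ and $\|x\|_0=o(m)$ as $m\to\infty$. Must $Ux$ have only $o(m)$ zero entries?

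A positive answer would be a Littlewood–Offord theorem for shifts of the Legendre symbol. Theorem 3 gives the bound $(m-3)/2$ for the number of zeros.
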